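\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}

\def\x{{\mathbf x}}
\def\y{{\mathbf y}}
\def\w{{\mathbf w}}
\def\g{{\mathbf g}}
\def\h{{\mathbf h}}
\def\1{{\mathbf 1}}
\def\xt{\tilde{\mathbf x}}
\def\bq{\beta_{weak}^{(q)}}
\def\eps{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{When does $\ell_q$-optimization beat $\ell_1$?\\ Weak thresholds of Gaussian under-determined systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{{\bf Abstract}} \vspace*{0.1in}

We study the recovery of a $k$-sparse vector from $m=\alpha n$ Gaussian linear equations in $n$ unknowns by global $\ell_q$-minimization, $0<q<1$. This method is widely expected to tolerate more nonzero components than $\ell_1$-minimization, and numerically evaluated bounds of Stojnic point in that direction. We compare the true weak thresholds, that is, the largest ratios $k/n$ at which any vector fixed in advance is recovered with overwhelming probability. For $\alpha\le 1/3$ we prove that $\ell_q$ is strictly better than $\ell_1$ for every $q\in(0,1)$. Near $\alpha=1$ the expectation is false for every $q$, and we determine, up to absolute constant factors, how near. With $L=\log(16/(1-q))$ and $\Gamma(q)=q^2/(L\log^2L)$, $\ell_q$ is strictly better when $1-\alpha\ge C\,\Gamma(q)$, and $\ell_1$ is strictly better when $1-\alpha\le c\,\Gamma(q)$. For every fixed $\alpha\in(0,1)$ we also find the leading term of the gain as $q\to1$. It is an explicit positive multiple of $(1-q)\log\log\frac1{1-q}$. In particular, for $0.999\le\alpha<1$ the weak threshold is not monotone in $q$.

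\vspace*{0.25in} \noindent {\bf Index Terms: under-determined linear systems; weak thresholds; $\ell_q$-minimization; $\ell_1$-minimization}.

\section{Introduction}

Consider the linear system
\begin{equation}
A\x=\y,\qquad \y=A\xt, \label{eq:system}
\end{equation}
where $A$ is an $m\times n$ matrix with i.i.d.\ standard normal entries and $\xt$ has at most $k$ nonzero components. We work in the linear regime $m=\lceil\alpha n\rceil$, $k=\lfloor\beta n\rfloor$, with $\alpha,\beta\in(0,1)$ fixed and $n\to\infty$. For $0<q\le1$ one tries to find $\xt$ by solving
\begin{eqnarray}
\mbox{min} & & \|\x\|_q^q=\sum_{i=1}^n|\x_i|^q\nonumber \\
\mbox{subject to} & & A\x=\y. \label{eq:lq}
\end{eqnarray}
Recovery \emph{fails} if $\xt$ is not the unique global minimizer. The \emph{weak threshold} $\bq(\alpha)$ is the supremum of those $\beta$ for which the probability of failure is exponentially small in $n$, uniformly over all deterministic $k$-sparse $\xt$. So $\xt$ is arbitrary, but it is chosen before $A$ is drawn. This is the notion used in \cite{StojnicLq}.

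Throughout, $G$ is a standard normal variable with density $\phi$ and distribution function $\Phi$. We put $H_0(t)=P(|G|>t)$ and $H_j(t)=E(|G|-t)_+^j$ for $j\ge1$. The notation $a\asymp b$ means that $a/b$ lies between two positive absolute constants.

\subsection{$\ell_1$-minimization}

For $q=1$, problem (\ref{eq:lq}) is a linear program, and its success is the starting point of compressed sensing \cite{CRT,DonohoCS}. Its weak threshold $\beta_1=\beta_{weak}^{(1)}(\alpha)$ is known exactly \cite{DonohoPol,Stojnic09,ALMT}. It solves
\begin{equation}
\alpha=\min_{\tau>0}f(\beta_1,\tau),\qquad f(\beta,\tau)=\beta(1+\tau^2)+(1-\beta)H_2(\tau). \label{eq:DT}
\end{equation}
From now on $\tau=\tau(\alpha)$ denotes the minimizer. It decreases with $\alpha$ and satisfies
\begin{equation}
\beta_1\tau=(1-\beta_1)H_1(\tau),\qquad \alpha=\beta_1+(1-\beta_1)H_0(\tau). \label{eq:DTpar}
\end{equation}
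The value $\tau=9/8$ corresponds to $\alpha=0.337\ldots$, and (\ref{eq:DTpar}) gives
\begin{equation}
\beta_1\asymp1,\qquad 1-\beta_1\asymp\alpha-\beta_1\asymp\tau,\qquad 1-\alpha\asymp\tau^2\qquad\mbox{for }\tau\le9/8. \label{eq:smalltau}
\end{equation}

\subsection{$\ell_q$-minimization}

For $q<1$ problem (\ref{eq:lq}) is not convex, so it is worth solving only if it recovers more than $\ell_1$ does. Stojnic \cite{StojnicLq} derived lower bounds on its thresholds and improved them in \cite{StojnicLift}. Evaluated numerically, these bounds often lie above the $\ell_1$ curve. In \cite{StojnicLq} this is taken as evidence that $\ell_q$ is the better method. The thresholds are expected there to grow as $q$ decreases, and curves that behave otherwise are attributed to the bounding technique.

If one matrix must recover all $k$-sparse vectors, then decreasing $q$ never hurts \cite{GN}. Sufficient conditions of restricted isometry type also improve as $q$ decreases \cite{CS}. Neither fact compares the weak thresholds. The replica method has been applied to (\ref{eq:lq}) in \cite{KWT,ZMWWL}, and \cite{ZMWWL} predicts a single transition for all $q<1$, better than that of $\ell_1$. The closest rigorous comparison is due to Wang, Xu and Tang \cite{WXT}. They require simultaneous recovery of all vectors with a given support and sign pattern. That threshold tends to $2/3$ as $\alpha\to1$ for every $q<1$, and so falls below $\beta_1$. Their failing vectors have magnitudes chosen as a function of $A$, so the result does not bound $\bq$ from above.

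We prove the following statements about $\bq$ itself.
\begin{enumerate}
\item If $\alpha\le1/3$, then $\bq(\alpha)>\beta_1$ for every $q\in(0,1)$ (Theorem \ref{thm:third}).
\item For every $q\in(0,1)$ there is an explicit $\delta_q>0$ such that $\bq(\alpha)\le\alpha/(1+\delta_q)$, and this is sharp as $\alpha\to1$ (Theorem \ref{thm:alpha1}). Since $\beta_1\to1$, $\ell_1$ is the better method near $\alpha=1$.
\item For fixed $\alpha$, the gap $\alpha-\bq(\alpha)$ has exact order $q$ as $q\to0$. As $q\to1$, the gain $\bq(\alpha)-\beta_1$ is asymptotic to an explicit positive multiple of $(1-q)\log\log\frac1{1-q}$ (Theorems \ref{thm:q0} and \ref{thm:q1}).
\item For all $q,\alpha\in(0,1)$, $\ell_q$ wins if $1-\alpha\ge C\,\Gamma(q)$ and $\ell_1$ wins if $1-\alpha\le c\,\Gamma(q)$. Here $c,C>0$ are absolute constants and $\Gamma$ is the function in the abstract (Theorem \ref{thm:cross}).
\end{enumerate}

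Section \ref{sec:lower} gives a recovery criterion that holds for arbitrary magnitudes of the nonzero components. Section \ref{sec:third} verifies it along the $\ell_1$ curve for $\alpha\le1/3$. Section \ref{sec:upper} constructs solutions of (\ref{eq:system}) with smaller $\ell_q$ cost than $\xt$. Section \ref{sec:cross} combines the two directions, and Section \ref{sec:conc} lists what remains open.

\section{$\ell_q$-minimization weak threshold -- lower bounds}
\label{sec:lower}

Fix $q\in(0,1)$ and $\lambda>0$, and put
\[
\eps=1-q,\qquad u=\frac q{2-q},\qquad v=1-u=\frac{2\eps}{1+\eps},\qquad \rho(z)=\lambda|z|^q.
\]
For $\kappa>0$ let $K=1+\kappa$, $\theta=\kappa/K$ and $\rho_\kappa(y)=\min_z\{\rho(z)+\kappa(y-z)^2/2\}$. The criterion will involve
\begin{equation}
N(x)=Ee^{\rho(x)-\rho_\kappa(x+G)},\qquad d(x)=1+2\rho(x)-2E\rho_1(x+G), \label{eq:defNd}
\end{equation}
and their suprema $N_*$ and $d_*$ over $x\ge0$.

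\subsection{Lower bound preliminaries}

We use the following comparison theorem; see also \cite[Theorem I.1]{TOH}.

\begin{theorem}(Gordon \cite{Gordon})
Let $W$ be a nonempty compact subset of the unit sphere of $R^n$. Let $A$, $G$, $\g\in R^n$ and $\h\in R^m$ be independent, with i.i.d.\ standard normal entries. Then for every real $s$,
\[
P\Big(\min_{\w\in W}\|A\w\|_2+G<s\Big)\le P\Big(\|\h\|_2-\max_{\w\in W}\g^T\w\le s\Big).
\]
\end{theorem}

\noindent Integrating against $ce^{-cs}ds$, for any $c>0$, gives
\begin{equation}
P(W\cap\ker A\neq\emptyset)\le e^{-c^2/2}\,Ee^{-c\|\h\|_2}\,Ee^{c\max_{\w\in W}\g^T\w}. \label{eq:lift}
\end{equation}

Unlike $\ell_1$, the $\ell_q$ cost can be lowered by a large perturbation even when no small one lowers it. We therefore have to examine all scales. By symmetry assume $\xt\ge0$. If recovery fails, there are $s>0$ and $\w\in\ker A$ with $\|\w\|_2^2=m$ and $\|s\xt+\w\|_q^q\le\|s\xt\|_q^q$.

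Let $\xi_i$ be $\min(s\xt_i,n^{3/(2\eps)})$ rounded up to a multiple of $n^{-1/q}$. Replacing $x=s\xt_i$ by $x=\xi_i$ changes $|x+\w_i|^q-x^q$ by at most $2/n$. Below the cap this follows from subadditivity. Above the cap it follows from $\big||x+\w_i|^q-x^q\big|\le|\w_i|x^{-\eps}\le1/n$. Hence $\ker A$ meets
\[
W_\xi=\Big\{\w:\ \|\w\|_2^2=m,\ \ \sum_{i=1}^n\big(\rho(\xi_i+\w_i)-\rho(\xi_i)\big)\le2\lambda\Big\}.
\]
Each $\xi_i$ is nondecreasing in $s$ and takes polynomially many values. So only polynomially many vectors $\xi$ occur as $s$ varies, uniformly in $\xt$. All of them are $k$-sparse.

\subsection{Lower bound computation}

Apply (\ref{eq:lift}) to $W_\xi/\sqrt m$ with $c=\theta\sqrt{Km}$. Rescaling the Gaussian integral by $\sqrt K$ and using the concentration of $\|\h\|_2$, we get
\[
Ee^{-c\|\h\|_2}=K^{-m/2}e^{-\theta m/2}Ee^{\theta(\|\h\|_2-\sqrt m)^2/2}\le C_\theta K^{-m/2}e^{-\theta m/2}.
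\]
For $\w\in W_\xi$ we have $\theta\sqrt K\,\g^T\w\le\kappa m/2+2\lambda+\sum_i\psi(\xi_i,\g_i)$, where
\[
\psi(x,g)=\max_w\Big\{\theta\sqrt Kgw-\frac{\kappa w^2}2-\rho(x+w)+\rho(x)\Big\}
=\frac{\theta g^2}2+\rho(x)-\rho_\kappa\Big(x+\frac g{\sqrt K}\Big).
\]
A change of variables gives $Ee^{\psi(x,G)}=\sqrt KN(x)$. Since $c^2+\theta m=\kappa m$, we obtain
\begin{equation}
P(W_\xi\cap\ker A\ne\emptyset)\le C_\theta e^{2\lambda}K^{(n-m)/2}N(0)^{n-k}N_*^k. \label{eq:union}
\end{equation}

\begin{theorem}(Weak threshold -- recovery criterion)\label{thm:crit}
Let $q,\alpha,\beta\in(0,1)$. Then $\bq(\alpha)>\beta$ if, for some $\lambda,\kappa>0$,
\begin{equation}
(1-\beta)\log\big(\sqrt KN(0)\big)+\beta\log\big(\sqrt KN_*\big)<\alpha\log\sqrt K. \label{eq:critN}
\end{equation}
The same holds if, for some $\lambda>0$,
\begin{equation}
(1-\beta)d(0)+\beta d_*<\alpha. \label{eq:critd}
\end{equation}
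\end{theorem}
\begin{proof}
Condition (\ref{eq:critN}) survives a small increase of $\beta$, and it makes (\ref{eq:union}) exponentially small. A union bound over $\xi$ proves the first claim.

For the second claim, apply the first to the penalty $z\mapsto\theta\rho(\sqrt Kz)$. For that penalty $\sqrt KN(x/\sqrt K)=Ee^{\theta Z_x}$, where
\[
Z_x=\max_w\{Gw-w^2/2-\rho(x+w)+\rho(x)\}.
\]
Here $EZ_x=d(x)/2$, and $0\le Z_x\le G^2+O(1)$ uniformly in $x$. As $\kappa\to0$ we thus have $\log Ee^{\theta Z_x}=\theta d(x)/2+O(\theta^2)$ uniformly in $x$, while $\log\sqrt K=\theta/2+O(\theta^2)$.
\end{proof}

\noindent\textbf{Remark:} The mechanism behind this theorem is Stojnic's. Condition (\ref{eq:critd}) is a form of the weak bound in \cite{StojnicLq}, and (\ref{eq:lift}) is the lifting used in \cite{StojnicLift}. We have added the treatment of all scales and of unequal magnitudes. The main task is to control the suprema $d_*$ and $N_*$ analytically.

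\subsection{Scalar estimates}

For $c>0$ let
\[
t_c=\min_{z>0}\Big\{\frac{\rho(z)}z+\frac{cz}2\Big\},\qquad M_c=\max_{z>0}\{2\rho(z)-cz^2\},
\]
and let $z_c$ attain the maximum. Then $\rho(z)\ge t_c|z|-cz^2/2$, with tangency at $z=vt_c/c$. These parabolas are the ones behind the minimax concave penalty \cite{Zhang} and firm thresholding, whose advantage over soft thresholding in message passing was observed in \cite{DJM}. With $\eta=u^uv^v$, differentiation gives
\begin{equation}
\rho'(z_c)=cz_c,\qquad cz_c^2=uM_c,\qquad M_c=M_1c^{-u}=\eta\, t_c^2/c. \label{eq:scal}
\end{equation}
Moreover $M_1$ is a constant multiple of $\lambda^{1+u}$. We may therefore specify $\lambda$ by specifying any one $M_c$.

Put $T=t_\kappa/\kappa$ and $a=\kappa T^2/2$. For $|y|\le T$ we have $\rho_\kappa(y)=\kappa y^2/2$. For $y>T$ the minimizer $z(y)$ in the definition of $\rho_\kappa$ increases from $vT$, and
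\begin{equation}
\rho_\kappa'(y)=\kappa(y-z(y))=\rho'(z(y)),\qquad z'(y)\le1+u. \label{eq:prox}
\end{equation}
The last bound holds because $\rho''(z)\ge\rho''(vT)=-\kappa q/2$ for $z\ge vT$. By (\ref{eq:prox}), $\rho-\rho_\kappa$ decreases on $[T,\infty)$. The tangent line of $\rho$ at $vT$ bounds $\rho(T)$. These two facts give
\begin{equation}
e^{-\rho_\kappa(y)}\le e^{-\kappa y^2/2}+e^{\rho(T)-a-\rho(y)}1_{|y|>T},\qquad \rho(T)-a\le u^2a. \label{eq:split}
\end{equation}

Next let $\Lambda(\sigma)=E(G-\sigma)_+^2$. For $x,t\ge0$ define
\begin{equation}
R_t(x)=E(|x+G|-t)_+^2=1+(x-t)^2-\Lambda(x-t)+\Lambda(x+t)\le1+(x-t)^2-t^2\Phi(-x). \label{eq:R}
\end{equation}
The inequality comes from $(|y|-t)_+^2\le(y-t)^2-t^21_{y\le0}$. Replacing $\rho$ by a parabola in the definition of $\rho_1$ gives
\begin{equation}
d(x)\le2\rho(x)-x^2+\frac{R_t(x)}{1-c}\qquad\mbox{for } 0<c<1,\ 0\le t\le t_c. \label{eq:parab}
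\end{equation}
The parabola tangent at $x$ itself has $c=2\eps\rho(x)/x^2$ and $t_c=\rho'(x)+cx$. Whenever this $c$ is less than $1$, (\ref{eq:R}) and (\ref{eq:parab}) give
\begin{equation}
d(x)\le\frac{1+\rho'(x)^2\Phi(x)}{1-2\eps\rho(x)/x^2}. \label{eq:tangent}
\end{equation}

\section{$\ell_q$-minimization versus $\ell_1$-minimization for $\alpha\le1/3$}
\label{sec:third}

In this section $\tau\ge9/8$. We compare the criterion with (\ref{eq:DT}) term by term. A zero component of $\xt$ may cost at most $H_2(\tau)$, and a nonzero component must cost less than $1+\tau^2$.

\subsection{Comparison preliminaries}

The functions $H_j$ are log-concave on $[0,\infty)$, and $\Lambda$ is log-concave on the real line. Integration by parts gives $H_2=H_0-tH_1$ and $H_3=2H_1-tH_2$. Hence $-(\log H_2)'=2H_1/H_2=t+H_3/H_2$ increases, while $H_3/H_2$ decreases. From $H_1(9/8)=0.13059\ldots$ and $H_2(9/8)=0.11367\ldots$ we get
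\begin{equation}
2.29\le-(\log H_2)'(t)\le t+1.173\le2.043\,t\qquad\mbox{for }t\ge9/8. \label{eq:haz}
\end{equation}

\subsection{Computation for $1/2\le q<1$}

Here $0<v\le2/3$ and $\eps=v/(2-v)\le3v/4$. Choose $\lambda$ so that
\[
M:=M_1=\tau^2+0.47v.
\]
Note that $z_1^2=(1-v)M\ge0.52$. We claim that
\begin{equation}
d(0)\le H_2(\tau),\qquad d_*<1+M-0.47v=1+\tau^2. \label{eq:goald}
\end{equation}

\noindent\emph{Zero components, $v\le1/2$.} Take $c=5v/6$. By (\ref{eq:scal}), $t_c^2=Me^h$ with $h=-u\log u-v\log(6/5)$. As a function of $v$, $h$ is concave, vanishes at $0$, and exceeds $0.255$ at $1/2$. So $h\ge0.51v$, and the Cauchy--Schwarz inequality gives
\[
t_c\ge\sqrt{(\tau^2+0.47v)(1+0.51v)}\ge\tau+0.48v.
\]
By (\ref{eq:parab}) and (\ref{eq:haz}), $d(0)\le H_2(\tau)e^{-1.09v}/(1-5v/6)$. This is at most $H_2(\tau)$, by convexity of the exponential and $e^{-0.545}<7/12$.

\medskip\noindent\emph{Zero components, $v\ge1/2$.} Use (\ref{eq:prox}) with $\kappa=1$, so that $T^2=M/\eta>1$. For $y>T$ it gives $y^2-2\rho_1(y)\le2vT(y-T)+(2-v)(y-T)^2$. Since $H_2(T)\le2H_1(T)/T\le2TH_1(T)$,
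\[
d(0)\le2vTH_1(T)+(2-v)H_2(T)\le\tfrac43\big(TH_1(T)+H_2(T)\big)=\tfrac43H_0(T).
\]
By convexity, $\eta\le0.4125+0.175v$ on $[1/2,2/3]$. The ratio $M/(0.4125+0.175v)$ decreases in $v$, so $T^2\ge T_*^2:=1.889\tau^2+0.592$. At $\tau=9/8$ we have $\frac43H_0(T_*)<0.1123<H_2(9/8)$.

The standard Mills ratio bound $\Phi(-t)/\phi(t)\le(t^2+2)/(t^3+3t)$ yields
\[
-\frac{d}{d\tau}\log H_0(T_*)\ge1.889\,\tau\Big(1+\frac1{T_*^2+2}\Big).
\]
For $\tau\le4/3$ the right side exceeds $2.2\tau$. For $\tau\ge4/3$ it exceeds $\tau+1.173$. By (\ref{eq:haz}), $H_0(T_*)/H_2(\tau)$ decreases in $\tau$. This proves the first half of (\ref{eq:goald}).

\medskip\noindent\emph{Components $x\ge10z_1/3$.} We have $\rho(x)=z_1^2(x/z_1)^q/q$. Hence $2\eps\rho(x)/x^2\le0.6\,\eps\,(0.3)^\eps/q\le2\eps/3$, and $1/(1-2\eps/3)\le1+\eps$. By (\ref{eq:tangent}),
\[
d(x)\le(1+\eps)\big(1+(0.09)^\eps z_1^2\big)\le1+\eps+uM\le1+M-v(M-3/4)\le1+M-0.51v.
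\]

\noindent\emph{Components $x\le10z_1/3$.} We use (\ref{eq:parab}) with
\[
c=\frac v{4-v},\qquad \frac1{1-c}=1+\frac\eps2,\qquad t=z_1+b,\qquad b=\frac v3.
\]
First we check that $t\le t_c$. By (\ref{eq:scal}) and a power series with nonnegative coefficients,
\[
\log\frac{t_c}{z_1}=-\frac v2\log(4-v)-\Big(1-\frac v2\Big)\log(1-v)\ge(1-\log2)v+\frac{v^2}8+\frac{v^3}{12}+\frac{v^4}{12}.
\]
Using $e^s-1\ge s+s^2/2$ we get
\[
t_c/z_1-1\ge0.306v+0.172v^2+0.121v^3+0.083v^4\ge0.306v(1+v/2+v^2/2).
\]
On $[0,2/3]$ we have $(1-v)(1+v/2+v^2/2)^2\ge1-v^2/2$ and $(1-v^2/2)M\ge1.22$. Therefore $(t_c-z_1)^2\ge0.306^2\cdot1.22\,v^2>b^2$, as required.

The right side of (\ref{eq:parab}) increases on $[0,z_1]$. So it suffices to treat $x=z_1+s=pz_1$ with $1\le p\le10/3$. The integral $\int_1^p(1-z^{-\eps})dz$ is concave in $\eps$. It vanishes at $\eps=0$ and equals $(\sqrt p-1)^2$ at $\eps=1/2$. Thus
\begin{equation}
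2\rho(x)-x^2=M-s^2-2z_1^2\int_1^p(1-z^{-\eps})dz\le M-s^2-\frac{4\eps s^2}{(\sqrt p+1)^2}\le M-\Big(1+\frac\eps2\Big)s^2. \label{eq:breg}
\end{equation}
By log-concavity,
\[
\frac{\Lambda(x+t)}{\Lambda(x-t)}\le\frac{\Lambda(2z_1+b)}{\Lambda(-b)}\le H_2(2z_1)\le H_2(1.44)<0.06.
\]
So (\ref{eq:R}) gives $R_t(x)\le s^2+V(b)$, where
\[
V(b)=\sup_{s\in R}\{1+(s-b)^2-0.94\Lambda(s-b)-s^2\}=1-b^2-\inf_\sigma\{0.94\Lambda(\sigma)+2b\sigma\}.
\]
Combining this with (\ref{eq:parab}) and (\ref{eq:breg}) removes $x$ altogether:
\[
d(x)\le M+(1+\eps/2)V(v/3).
\]

Since $\Lambda''\le2$, the function $V$ is convex, and $V(0)=1$. For $b=1/6$ and $b=2/9$ the convex function inside the infimum is minimized near $\sigma=0.569$ and $\sigma=0.383$. Its minima exceed $0.3623$ and $0.4148$. Hence $V(1/6)\le0.61$ and $V(2/9)\le0.536$. It follows that $V(v/3)\le1-\gamma v$, with $\gamma=0.78$ for $v\le1/2$ and $\gamma=0.696$ for $1/2\le v\le2/3$. Finally,
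\[
\Big(1+\frac\eps2\Big)(1-\gamma v)=1-v\Big(\gamma-\frac{1-\gamma v}{4-2v}\Big).
\]
The last fraction decreases in $v$. It is at most $0.25$ in the first range and at most $0.218$ in the second. In both ranges $d(x)\le1+M-0.478v$, which completes the proof of (\ref{eq:goald}).

\subsection{Computation for $0<q\le1/2$}
\label{sec:smallq}

Here $0<u\le1/3$, and we use (\ref{eq:critN}). Put $J=M_\theta/2$ and $B=K^u\eta$. By (\ref{eq:scal}) and the weighted arithmetic-geometric mean inequality,
\begin{equation}
a=J/B,\qquad \theta z_\theta^2=2uJ,\qquad B\ge K/(K+1). \label{eq:aJ}
\end{equation}
The first term of (\ref{eq:split}) contributes to $N(x)$ the amount
\begin{equation}
K^{-1/2}e^{\rho(x)-\theta x^2/2}\le K^{-1/2}e^J. \label{eq:inner}
\end{equation}
Now take $K=16$. We will choose $J$ so that
\begin{equation}
4N(0)\le4^{H_2(\tau)},\qquad N_*<4^{\tau^2}. \label{eq:goalN}
\end{equation}

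\noindent\emph{Nonzero components.} If $y=x-G$ and $|y|>T$, then concavity gives $\rho(x)-\rho(y)\le\rho(T+G_+)-\rho(T)$. So the second term of (\ref{eq:split}) contributes at most $Ee^{\rho(T+G_+)-a}$. On $\{G\le0\}$ the exponent is at most $u^2a\le J/8$. On $\{G>0\}$ we bound $\rho$ by its tangent line at $z_\theta$ and integrate. The result is
\begin{equation}
N_*\le e^J\Big(\frac14+\frac12e^{-7J/8}+e^{-\sigma J}\,\Phi\big(\sqrt{15uJ/8}\big)\Big),\qquad \sigma=\Big(\frac1{\sqrt B}-\frac{\sqrt u}4\Big)^2. \label{eq:Nstar}
\end{equation}

\noindent\emph{Zero components.} Since $\rho_\kappa(y)\ge a$ for $|y|\ge T$,
\begin{equation}
4N(0)-1\le4e^{-a}H_0\big(\sqrt{2a/15}\big). \label{eq:N0a}
\end{equation}
For a second bound, let $y>T$ and write $z(y)=pz_\theta$. By (\ref{eq:prox}) and $1/2\le\eps<1$,
\[
y+\rho_\kappa'(y)=z_\theta(p+p^{-\eps})\ge3\cdot4^{-1/3}z_\theta\ge1.889\,z_\theta.
\]
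Thus $\phi(y)e^{-\rho_\kappa(y)}\le\phi(4T)e^{-1.889z_\theta(y-T)}$, and integration gives
\begin{equation}
4N(0)-1\le2\phi(t)I-H_0(t),\qquad t=\sqrt{\frac{32J}{15B}},\qquad I=\frac{1.45}{\sqrt{uJ}}. \label{eq:N0b}
\end{equation}
The right side increases in $I$. It decreases in $t$ when $tI>1$, which holds in all cases below.

\medskip\noindent\emph{Choice of $J$.} We divide $(0,1/3]$ into the four ranges of Table \ref{tab:one} and set $J=\tau^2\log4+j$. As a function of $u$, $B$ is log-convex with $B(0)=1$. So the bound $B\le\bar B$ in each row needs checking only at the endpoints. We replace $B$ by $\bar B$ in (\ref{eq:Nstar})--(\ref{eq:N0b}). We replace $u$ by the right endpoint in (\ref{eq:Nstar}) and by the left endpoint in (\ref{eq:N0b}). The first row uses (\ref{eq:N0a}), and the others use (\ref{eq:N0b}). Since $4^{H_2(9/8)}-1>0.170$, the table proves (\ref{eq:goalN}) at $\tau=9/8$.

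\begin{table}[htb]
\caption{Bounds (\ref{eq:Nstar})--(\ref{eq:N0b}) at $\tau=9/8$, rounded up}\vspace{0.05in}
\centering
\begin{tabular}{||c|c|c|c|c||}\hline\hline
range of $u$ & $j$ & $\bar B$ & bound on $4N(0)-1$ & bound on $4^{-\tau^2}N_*$ \\ \hline\hline
$(0,0.15]$ & $0.85$ & $1$ & $0.165$ & $0.930$ \\ \hline
$[0.15,0.25]$ & $0.70$ & $1.14$ & $0.160$ & $0.965$ \\ \hline
$[0.25,0.31]$ & $0.57$ & $1.272$ & $0.168$ & $0.982$ \\ \hline
$[0.31,1/3]$ & $0.51$ & $4/3$ & $0.169$ & $0.984$ \\ \hline\hline
\end{tabular}
\label{tab:one}
\end{table}

Now let $\tau$ increase. The ratio $e^J/4^{\tau^2}$ stays constant. The bracket in (\ref{eq:Nstar}) decreases, because $\sigma>1/2$ while the logarithmic derivative in $J$ of the factor $\Phi$ is at most $\phi(1)/J<1/8$. So the second half of (\ref{eq:goalN}) persists.

The bound (\ref{eq:N0b}) equals $(2\phi(t)/t)\,(tI-t\Phi(-t)/\phi(t))$. Here $tI$ is constant and $t\Phi(-t)/\phi(t)$ increases. Hence the logarithm of this bound decreases at rate at least $t\,dt/d\tau\ge1.6\tau\log4>2.218\tau$. For (\ref{eq:N0a}) the rate is at least $2\tau\log4$. On the other hand, put $s=H_2(\tau)\log4\le0.1576$. By (\ref{eq:haz}), $\log(4^{H_2(\tau)}-1)$ decreases at rate at most $2.043\tau s/(1-e^{-s})<2.21\tau$. So the first half of (\ref{eq:goalN}) persists as well.

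The two computations together give the main result of this section.

\begin{theorem}($\ell_q$ beats $\ell_1$)\label{thm:third}
If $\tau(\alpha)\ge9/8$, and in particular if $0<\alpha\le1/3$, then $\bq(\alpha)>\beta_{weak}^{(1)}(\alpha)$ for every $q\in(0,1)$.
\end{theorem}
\begin{proof}
We have $\alpha=f(\beta_1,\tau)$. At $\beta=\beta_1$, (\ref{eq:goald}) therefore implies (\ref{eq:critd}), and (\ref{eq:goalN}) implies (\ref{eq:critN}).
\end{proof}

\section{$\ell_q$-minimization weak threshold -- upper bounds}
\label{sec:upper}

Let $S$ be a fixed set of $k$ indices, and let $\1_S$ be its indicator vector. All our failing vectors $\xt$ are multiples of $\1_S$. The multiple does not affect recovery, so we choose it for convenience.

\subsection{Upper bound preliminaries}

The $\ell_q$ cost has a weakness that the $\ell_1$ cost lacks: adding centered noise to a large component lowers it on average. By Taylor's formula for $z\ge0$, and directly for $z<0$,
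\[
|z|^q\le1+q(z-1)-\tfrac12q\eps(1-z)_+^2+3(1-z)^21_{z<0}.
\]
Taking $z=1+rG/Y$ with $r\ge0$ and $Y>0$ gives
\begin{equation}
E|Y+rG|^q\le Y^q-r^2Y^{q-2}\Big(\frac{q\eps}4-3E\big[G^21_{rG<-Y}\big]\Big). \label{eq:jensen}
\end{equation}
In particular,
\begin{equation}
\delta_q:=\sup_{x>0}\frac{x^q-E|x+G|^q}{E|G|^q}>0. \label{eq:delta}
\end{equation}
As a supremum of continuous functions, $\delta_q$ is lower semicontinuous in $q$. Also $\liminf_{q\to0}\delta_q/q\ge\log x-E\log|x+G|$ for each $x>0$, and the right side is asymptotic to $1/(2x^2)$ as $x\to\infty$. Hence
\begin{equation}
\inf_{0<q\le q_1}\delta_q/q>0\qquad\mbox{for every }q_1<1. \label{eq:deltalow}
\end{equation}

We also need null vectors that combine this effect with a descent direction for $\ell_1$. They come from the following result.

\begin{theorem}(Amelunxen, Lotz, McCoy and Tropp \cite[Theorem I and Proposition 2.4]{ALMT})\label{thm:almt}
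Let $\mathcal C\subset R^n$ be a closed convex cone, let $\Pi$ be the Euclidean projection onto it, and let $\g$ be a standard normal vector. If $E\|\Pi\g\|_2^2\ge m+s\sqrt n$ with $s>0$, then $P(\mathcal C\cap\ker A\ne\{0\})\ge1-4e^{-s^2/8}$.
\end{theorem}

\begin{lemma}\label{lem:null}
Let $\mu>0$ and $\beta\in(0,1)$ satisfy
\begin{equation}
F(\beta,\mu):=\beta(1-\mu^2)+(1-\beta)\big(H_2(\tau)+2\tau H_1(\tau)\big)>\alpha. \label{eq:F}
\end{equation}
Then $A$ can be coupled with a random vector $\w$ such that, with probability tending to one, $A\w=0$ and
\begin{equation}
\w_S=-\mu\1_S+\zeta,\quad \zeta\perp\1_S,\quad \|\zeta\|_2^2\le2k,\quad \|\w_{S^c}\|_2^2\le n-k,\quad \|\w_{S^c}\|_1\le(n-k)H_1(\tau). \label{eq:body}
\end{equation}
Given its length, $\zeta$ is uniform on a sphere in the orthogonal complement of $\1_S$ in $R^S$.
\end{lemma}
\begin{proof}
Conditions (\ref{eq:body}) define a compact convex set that does not contain $0$. Let $\mathcal C$ be the cone it generates, so that $\|\Pi\g\|_2^2=\max_{\w\in\mathcal C}(2\g^T\w-\|\w\|_2^2)$. We build a test vector. Let $\zeta$ be $\g_S$ minus its mean, and off $S$ let $\w_i=\mbox{sign}(\g_i)(|\g_i|-\tau')_+$ with $\tau'$ slightly above $\tau$. By the law of large numbers, this vector satisfies (\ref{eq:body}) with probability tending to one. Its objective value divided by $n$ converges to the left side of (\ref{eq:F}) with $\tau'$ in place of $\tau$. Thus $\liminf E\|\Pi\g\|_2^2/n>\alpha$.

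By Theorem \ref{thm:almt}, $\ker A$ meets the set (\ref{eq:body}) with probability tending to one. Let $\w$ be the shortest vector in the intersection. Let $U$ be an independent uniformly random orthogonal map that fixes $\1_S$ and all coordinate vectors outside $S$. Then $AU^T$ has the law of $A$, and the pair $(AU^T,U\w)$ has the stated properties.
\end{proof}

\subsection{Upper bound computation}

The effect (\ref{eq:jensen}) alone already determines the threshold as $\alpha\to1$. Suppose that $\alpha/(1+\delta_q)<\beta<\alpha$. Take $m+1$ columns of $A$ that include those indexed by $S$. Their null space is a uniformly random line. With an independent sign and length, it provides a null vector $\w$ whose $m+1$ possibly nonzero components are i.i.d.\ standard normal. For $\xt=x\1_S$,
\[
\frac1n\big(\|\xt+\w\|_q^q-\|\xt\|_q^q\big)\longrightarrow(\alpha-\beta)E|G|^q-\beta\big(x^q-E|x+G|^q\big)
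\]
in probability. The limit is negative when $x$ nearly attains the supremum in (\ref{eq:delta}).

In the other direction, subadditivity gives $\rho_1\ge\rho-M_1/2$. Hence $d(x)\le1+M_1+2\lambda(x^q-E|x+G|^q)$, and
\[
(1-\beta)d(0)+\beta d_*\le1+M_1-2\lambda(1-\beta-\beta\delta_q)E|G|^q.
\]
Recall that $M_1=O(\lambda^{1+u})$. If $\beta<1/(1+\delta_q)$ and $\lambda$ is small, the right side is less than $1$. Then (\ref{eq:critd}) holds for all $\alpha$ close to $1$.

\begin{theorem}(Weak threshold -- upper bound and the limit $\alpha\to1$)\label{thm:alpha1}
For all $q,\alpha\in(0,1)$,
\[
\bq(\alpha)\le\frac{\alpha}{1+\delta_q},\qquad\mbox{and}\qquad \lim_{\alpha\to1}\bq(\alpha)=\frac1{1+\delta_q}<1.
\]
\end{theorem}
\begin{proof}
The first computation gives the inequality. The second, with Theorem \ref{thm:crit}, gives the matching lower limit.
\end{proof}

\noindent\textbf{Remark:} Taking $x=1.8$ in (\ref{eq:delta}) gives $\delta_{1/2}>0.056$. Thus $\beta_{weak}^{(1/2)}(\alpha)<0.947$ for every $\alpha<1$. In contrast, $f(0.95,0.04)<0.999$ shows that $\beta_1>0.95$ for $\alpha\ge0.999$. The numerical lower bound reported in \cite{StojnicLq} for $q=1/2$ and $\alpha=0.999$ is $0.92$. No improvement of the method can raise it to the $\ell_1$ curve.

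\section{The crossover between $\ell_q$ and $\ell_1$}
\label{sec:cross}

\subsection{Special cases}

\subsubsection{$q\rightarrow0$}

Let $q\le1/2$. In the notation of Section \ref{sec:smallq}, take $J=1/(4u)$ and $K=e^{2J}$. By (\ref{eq:aJ}), $\theta z_\theta^2=1/2$, $z_\theta\le1$ and $u^2a\le1$. Since $\rho'(z)=\theta z_\theta(z/z_\theta)^{-\eps}$, we have $\rho'(z)\le1/(2z)$ for $z\le z_\theta$ and $\rho'(z)\le1$ for $z\ge z_\theta$. Therefore
\[
e^{\rho(x)-\rho(y)}\le\big(1+|y|^{-1/2}\big)e^{|x-y|}.
\]
With (\ref{eq:split}) and (\ref{eq:inner}), this bounds $N_*$ by an absolute constant. Applying the same inequality with $x=z_\theta$, and using $\rho(z_\theta)\ge J$, bounds $\sqrt KN(0)$ by an absolute constant. So (\ref{eq:critN}) holds as soon as $(\alpha-\beta)J$ exceeds an absolute constant.

\begin{theorem}(Weak threshold -- small $q$)\label{thm:q0}
There are absolute constants $c,C>0$ such that for all $\alpha\in(0,1)$ and $0<q\le1/2$,
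\[
c\,\alpha q\le\alpha-\bq(\alpha)\le Cq.
\]
\end{theorem}
\begin{proof}
The right inequality was just derived. The left one follows from Theorem \ref{thm:alpha1} and (\ref{eq:deltalow}).
\end{proof}

\subsubsection{$q\rightarrow1$}

Put $L=\log(16/\eps)$ and $\Delta=\eps\log L$. Note that $\Delta^2=o(\eps)$. We first derive two estimates for small $\eps$. In both, the implied constants and the required smallness of $\eps$ depend only on upper bounds for $\tau$ and $\mu$.

\medskip\noindent\emph{Recovery.} Assume $\tau\ge\eps^{1/3}$ and take $\lambda=\tau$. The parabola tangent at $1$ has $c=2\eps\tau$ and $t_c\ge\tau$. Use it in (\ref{eq:parab}) with $t=\tau$, together with (\ref{eq:R}) and $x^q\le x+\eps$. This gives $d(0)\le H_2(\tau)+O(\eps\tau)$ and
\[
d(x)\le1+\tau^2\Phi(x)+O(\eps\tau)
\]
for $x\le1$. By (\ref{eq:tangent}) the same bound holds for $x\ge1$. Since $\Phi(-\sqrt L)\ge\eps^{0.6}$ and $\eps\tau\le\eps^{2/3}\tau^2$, we get $d(x)\le1+\tau^2(1-\Delta)$ for $x\le\sqrt L$. For $x\ge\sqrt L$, (\ref{eq:tangent}) gives
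\[
d(x)\le\frac{1+\tau^2e^{-\Delta}}{1-2\eps\tau/\sqrt L}.
\]
Altogether,
\begin{equation}
(1-\beta)d(0)+\beta d_*\le f(\beta,\tau)-\beta\tau^2\Delta+O\Big(\eps\tau\big(1-\beta+\tau+L^{-1/2}\big)\Big). \label{eq:succ}
\end{equation}

\noindent\emph{Failure.} Suppose that (\ref{eq:F}) holds. Let $\w$ be the vector of Lemma \ref{lem:null}, and let $r=\|\zeta\|_2/\sqrt k\le\sqrt2$. Put $Y=4\sqrt L$ and $\xt=(Y+\mu)\1_S$. Represent the direction of $\zeta$ by a centered and normalized Gaussian vector. The law of large numbers then gives, uniformly in $r$,
\[
\frac1k\sum_{i\in S}|Y+\zeta_i|^q=E|Y+rG|^q+o_n(1),
\]
where $o_n(1)\to0$ in probability as $n\to\infty$. By (\ref{eq:jensen}), the expectation is at most $Y^q-\eps r^2/(8Y)$.

Concavity gives $(Y+\mu)^q-Y^q\ge q\mu(Y+\mu)^{-\eps}=\mu(1-\Delta/2+O(\eps))$. It also gives $\|\w_{S^c}\|_q^q\le(n-k)H_1(\tau)^q$. Hence
\begin{equation}
\frac{\|\xt+\w\|_q^q-\|\xt\|_q^q}k\le\frac{1-\beta}\beta H_1(\tau)\big(1+O(\eps)\big)-\mu\Big(1-\frac\Delta2+O(\eps)\Big)-\frac{\eps r^2}{32\sqrt L}+o_n(1). \label{eq:fail}
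\end{equation}

For fixed $\alpha$ these two estimates match.

\begin{theorem}(Weak threshold -- exact leading gain as $q\to1$)\label{thm:q1}
Fix $\alpha\in(0,1)$, and let $\beta_1$ and $\tau$ be as in (\ref{eq:DT}). As $q\uparrow1$,
\[
\bq(\alpha)=\beta_1+\frac{\beta_1\tau^2}{1+\tau^2-H_2(\tau)}\,(1-q)\log\log\frac1{1-q}+O(1-q),
\]
where the implied constant depends on $\alpha$.
\end{theorem}
\begin{proof}
Let $D=1+\tau^2-H_2(\tau)>0$, so that $f(\beta,\tau)=\alpha+D(\beta-\beta_1)$. Let $\beta_\pm=\beta_1+\beta_1\tau^2\Delta/D\pm C_0\eps$. If $C_0$ is large and $\eps$ is small, then (\ref{eq:succ}) shows that (\ref{eq:critd}) holds at $\beta_-$.

Now take $\beta=\beta_+$, and put
\[
\omega=1-\frac\Delta2-C_1\eps,\qquad \mu=\frac{(1-\beta)H_1(\tau)}{\omega\beta}.
\]
By (\ref{eq:DTpar}), $\mu=\tau+O(\Delta)$. Choose $C_1$ large, independently of $C_0$, so that the first two terms on the right of (\ref{eq:fail}) have a negative sum for small $\eps$. It remains to check (\ref{eq:F}). We have
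\[
F(\beta,\mu)=f(\beta,\tau)-\beta\tau^2(1-\omega^2)-\beta(\mu-\omega\tau)^2=\alpha+(DC_0-2\beta_1\tau^2C_1)\eps+o(\eps).
\]
This exceeds $\alpha$ if $C_0$ is large and $\eps$ is small. Recovery at $\beta_+$ then fails with probability tending to one. So $\beta_-\le\bq(\alpha)\le\beta_+$. Finally, $\log L=\log\log(1/\eps)+o(1)$.
\end{proof}

\subsection{Crossover computation}

In (\ref{eq:succ}) and (\ref{eq:fail}), concavity brings a gain of order $\tau^2\eps\log L$ and a loss of order $\tau\eps/\sqrt L$, both measured in $\alpha$. They balance when $\tau$ has order $1/(\sqrt L\log L)$. This accounts for the shape of our last theorem.

\begin{theorem}(Location of the crossover)\label{thm:cross}
Let $L=\log(16/(1-q))$ and $\Gamma(q)=q^2/(L\log^2L)$. There are absolute constants $c,C>0$ such that for all $q,\alpha\in(0,1)$,
\begin{eqnarray*}
\bq(\alpha)>\beta_{weak}^{(1)}(\alpha) & & \mbox{if }\ 1-\alpha\ge\min\{2/3,\ C\,\Gamma(q)\},\\
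\bq(\alpha)<\beta_{weak}^{(1)}(\alpha) & & \mbox{if }\ 1-\alpha\le c\,\Gamma(q).
\end{eqnarray*}
Moreover, for each $\alpha\in[0.999,1)$ the function $q\mapsto\bq(\alpha)$ is not monotone on $(0,1)$.
\end{theorem}
\begin{proof}
By Theorem \ref{thm:third}, and by taking $c$ small, we may assume $\tau\le9/8$. Then (\ref{eq:smalltau}) applies. Let $q_1<1$ be an absolute constant sufficiently close to $1$.

\emph{Case $q\le q_1$.} Here $\Gamma(q)\asymp q^2$. Theorem \ref{thm:q0} gives $\alpha-\bq(\alpha)=O(q)$, and this bound is trivial for $q>1/2$. Since $\alpha-\beta_1\asymp\sqrt{1-\alpha}$, the first claim follows. Theorem \ref{thm:alpha1} and (\ref{eq:deltalow}) bound $1-\bq(\alpha)$ below by a constant multiple of $q$. Since $1-\beta_1\asymp\sqrt{1-\alpha}$, the second claim follows.

\emph{Case $q>q_1$, first claim.} If $C$ is large, then $\tau\sqrt L\log L$ is large. In particular $\tau\ge\eps^{1/3}$. At $\beta=\beta_1$ the right side of (\ref{eq:succ}) is
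\[
\alpha-\eps\tau^2\Big(\beta_1\log L-O(1)-O\Big(\frac1{\tau\sqrt L}\Big)\Big)<\alpha,
\]
so Theorem \ref{thm:crit} applies.

\emph{Case $q>q_1$, second claim.} If $c$ is small, then $\tau\sqrt L\log L$ is small. Take $\mu=(1-\eps)\tau$. By (\ref{eq:DTpar}), $F(\beta_1,\mu)>F(\beta_1,\tau)=\alpha$. We can therefore choose $\beta<\beta_1$ so close to $\beta_1$ that (\ref{eq:F}) holds and $(1-\beta)H_1(\tau)\le(1+\eps)\beta\tau$.

We need a lower bound on $r$. Let $P_A$ be the orthogonal projection onto $\ker A$. Then $\|P_A\1_S\|_2^2/k\to1-\alpha$ in probability, and $k\mu=|\1_S^T\w|\le\|P_A\1_S\|_2\|\w\|_2$. By (\ref{eq:body}),
\[
r^2\ge\frac{\mu^2}{1-\alpha}-\mu^2-\frac{1-\beta}\beta-o_n(1).
\]
The first term is at least a positive absolute constant, and the next two are $O(\tau)$. So $r^2$ is at least a positive absolute constant with probability tending to one. The right side of (\ref{eq:fail}) is at most
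\[
O(\tau\eps\log L)-\frac{\eps r^2}{32\sqrt L}+o_n(1),
\]
which is negative with probability tending to one. Hence $\bq(\alpha)\le\beta<\beta_1$.

\emph{Non-monotonicity.} Let $\alpha\ge0.999$. By Theorems \ref{thm:q0} and \ref{thm:q1}, $\bq(\alpha)>\beta_1$ for $q$ near $0$ and for $q$ near $1$. By the remark after Theorem \ref{thm:alpha1}, $\beta_{weak}^{(1/2)}(\alpha)<\beta_1$.
\end{proof}

\section{Conclusion}
\label{sec:conc}

We compared the weak thresholds of $\ell_q$- and $\ell_1$-minimization for Gaussian systems. The expectation of \cite{StojnicLq} that $\ell_q$ is the better method holds for every $q\in(0,1)$ when $\alpha\le1/3$. At any fixed $\alpha$ it also holds for $q$ near $0$ or near $1$, and the threshold leaves the $\ell_1$ value with infinite slope. The expectation fails in a layer next to $\alpha=1$ whose width has order $\Gamma(q)$. There the concavity of the cost rewards random perturbations of the nonzero components.

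Several questions remain open. We do not claim that $1/3$ is optimal, and we have not computed $c$ and $C$. For a moderate $q$, Theorem \ref{thm:cross} therefore leaves an interval of $\alpha$ undecided, and the numerical curves of \cite{StojnicLq} suggest that $\ell_{1/2}$ wins on most of it. We have not shown that the two threshold curves cross only once. We have also not addressed monotonicity in $q$ for small $\alpha$, or the sectional threshold. Finally, all results concern global minimizers of (\ref{eq:lq}) and give no algorithm for finding them.

\end{document}
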